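# On the Existence of the Error Covariance in State-Feedback LQG Design with an Unknown Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven designs of the state-feedback linear quadratic Gaussian (SF-LQG) controller have recently been ranked by the error covariance of the Riccati matrix they produce. We ask whether this covariance exists. Suppose that a plant with $M$ inputs is identified by maximum likelihood and that its Riccati equation is solved exactly. We show that the solution has tail exponent $M/2$ and the gain has tail exponent $M$, whatever the number of states. The solution asymptotically attains the Cramér–Rao lower bound if $M\ge5$, and has infinite mean square error at every sample size if $M\le4$. We then show that running only one Riccati iteration per sample attains the bound for every $M$, with no projection, truncation or prior knowledge. Least-squares Q-learning also runs one iteration per sample, but its estimate never has a finite mean. Of these three designs, only identification followed by a single Riccati iteration is asymptotically efficient in all dimensions.

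## I. Introduction

An unknown linear plant can be controlled by identifying a model and solving its discrete algebraic Riccati equation (DARE), or by learning a Q-function directly from data. Liu, Marelli, Fu and Cai [1] compare these approaches through the error covariance $\mathcal C_T$ of the Riccati matrix estimated from $T$ samples. Their Theorem 8 states that, for the first approach, $\mathcal C_T$ asymptotically reaches the Cramér–Rao lower bound (CRLB). The proof linearizes the DARE at the true plant.

Linearization gives the limiting distribution of the error, but not its moments. An identified model can be almost unstabilizable, and its Riccati matrix is then very large. Whether $\mathcal C_T$ is finite depends on the behavior of the DARE over the whole parameter space.

Available analyses avoid these models. The bounds in [2] assume a small identification error. The lower bound in [3] is matched by certainty equivalence provided that the resulting controller is stabilizing. Expected risks of plug-in designs are obtained in [4], but the model is discarded whenever it violates thresholds chosen with knowledge of the plant. In [5], least squares is shown to reach the CRLB in covariance without projection, but only for the model parameters.

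Estimators without moments are familiar in econometrics. Examples are the reciprocal of a normal sample mean [6], which is the mechanism at work in a scalar plant, and two-stage least squares [7]. Tails of condition numbers were related to the geometry of ill-posed problems in [8], and worst-case bounds on the DARE solution are given in [9]. To our knowledge, neither the tail of the estimated DARE solution nor the mean-square efficiency of an untruncated design has been determined.

We answer both questions for data generated by a stabilizing feedback with Gaussian excitation. Our results are the following.

1. When the DARE is solved exactly, the Riccati matrix and the gain have tail exponents $M/2$ and $M$. They are asymptotically efficient if and only if $M\ge5$ and $M\ge3$, respectively. The efficiency claim of [1, Th. 8] therefore fails for $M\le4$.
2. Running one Riccati iteration per sample is an old way of saving computations [10], and it is used for that purpose in [1, Sec. IV-C]. We prove that it makes both estimates asymptotically efficient for every $M$. The same holds with up to $aT$ iterations at time $T$, for a small constant $a$. This linear order is sharp when $M\le3$.
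3. The Q-learning estimates of [1] have no finite mean, for any dimensions and any sample size.

Section II states the problem. Section III studies the size of the DARE solution. Sections IV and V treat identification and Q-learning. Section VI applies the results to the test system of [1], and Section VII concludes.

**Notation 1.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|x\|_X^2=x^\top Xx$. The symbols $\underline\lambda$, $\mathrm{vol}$, $\mathcal E$ and $\mathfrak D$ denote the smallest eigenvalue, Lebesgue measure, expectation and derivative. For a random matrix $Z$, $\|Z\|_p=(\mathcal E\|Z\|^p)^{1/p}$. The positive constants $c$ and $C$ may change between occurrences. They depend on the problem data and on explicitly fixed quantities, and never on $T$, $s$ or $\varepsilon$.

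## II. Problem description

*a) The data.* Consider
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad u_t=-Kx_t+v_t, \tag{1}$$
with $x_t\in\mathbb R^N$, $u_t\in\mathbb R^M$ and $x_0$ fixed. The vectors $w_t\sim\mathcal N(0,\Sigma)$ and $v_t\sim\mathcal N(0,\Omega)$ are mutually independent, with $\Sigma,\Omega>0$. The matrix $A_\star-B_\star K$ is Schur stable.

Let $D=N+M$, $n=ND$, $\Theta_\star=[A_\star,B_\star]$, $\xi_t^\top=[x_t^\top,u_t^\top]$ and $\mathcal G_t=\sigma(\xi_1,\dots,\xi_t)$. Then $\xi_t$ is a stable Gaussian autoregression with innovation covariance $\Gamma>0$. In particular, its mean and covariance are bounded in $t$. Given $\mathcal G_{t-1}$, it is Gaussian with covariance at least $\Gamma$.

*b) The SF-LQG solution.* Fix $Q,R>0$ and $\gamma\in(0,1]$. For $\Theta=[A,B]$ and $X\ge0$, define the Riccati map by
$$x^\top\mathcal R_\Theta(X)x=\min_u\left\{\|x\|_Q^2+\|u\|_R^2+\gamma\|Ax+Bu\|_X^2\right\}. \tag{2}$$
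The minimizer is $u=-\mathcal L(\Theta,X)x$, where $\mathcal L(\Theta,X)=\gamma(R+\gamma B^\top XB)^{-1}B^\top XA$. By (2), $\mathcal R_\Theta$ is monotone and concave, $\mathcal R_\Theta(0)=Q$, and
$$\mathcal L(\Theta,X)^\top R\,\mathcal L(\Theta,X)\le\mathcal R_\Theta(X)\le Q+\gamma A^\top XA. \tag{3}$$

We use the following standard facts [11]. If $(\sqrt\gamma A,B)$ is stabilizable, then $\mathcal R_\Theta$ has a unique positive definite fixed point $P(\Theta)=\lim_m\mathcal R_\Theta^m(0)$. The optimal noise-free discounted cost from $x$ is $x^\top P(\Theta)x$. The SF-LQG gain $L(\Theta)=\mathcal L(\Theta,P(\Theta))$ makes $\sqrt\gamma(A-BL(\Theta))$ Schur stable. By the implicit function theorem, $P$ and $L$ are smooth near $\Theta_\star$. For unstabilizable pairs we set $\|P(\Theta)\|=\|L(\Theta)\|=\infty$.

*c) The designs.* For $T\ge D$, the maximum likelihood estimate and its error are
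$$\hat\Theta_T=\Big(\sum_{t=1}^Tx_{t+1}\xi_t^\top\Big)U_T^{-1},\qquad U_T=\sum_{t=1}^T\xi_t\xi_t^\top,\qquad \Delta_T=\hat\Theta_T-\Theta_\star .$$
The *exact design* is $\hat P_T=P(\hat\Theta_T)$, $\hat L_T=L(\hat\Theta_T)$. The *recursive design* starts from any $\hat P_{D-1}\ge0$ and, for deterministic integers $m_T\ge1$, computes
$$\hat P_T=\mathcal R_{\hat\Theta_T}^{m_T}(\hat P_{T-1}),\qquad \hat L_T=\mathcal L(\hat\Theta_T,\hat P_T). \tag{4}$$
In [1], the accuracy analysis concerns the exact design, while the operation count concerns (4) with $m_T=1$. The Q-learning design is recalled in Section V.

*d) Research problem.* We want to know which designs have the following properties.

**Definition 2.** Let $Z$ stand for $P$ or $L$, and let $\mathcal C_T$ be the second moment matrix of the vectorized error $\hat Z_T-Z(\Theta_\star)$. The estimate $\hat Z_T$ is *asymptotically efficient* if $\mathcal C_T$ is finite for large $T$ and differs from the CRLB by $o(1/T)$. It is *$p$-linear* if
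$$\big\|\hat Z_T-Z(\Theta_\star)-\mathfrak DZ(\Theta_\star)(\Delta_T)\big\|_p=o(T^{-1/2}). \tag{5}$$

## III. Preliminary results: size of the solution to the DARE

We first bound the volume of the set of models whose Riccati matrix is large. The proof uses a pivoted staircase reduction (cf. [12], [9]). For Gaussian matrices, its pivots are independent chi variables, as in [13].

**Proposition 3.** *For all $r\ge1$ and $s>0$,*
$$\mathrm{vol}\{\Theta:\|\Theta\|\le r,\ \|P(\Theta)\|>s\}\le Cr^{n+2NM}s^{-M/2}.$$

*Proof.* The argument has four steps.

1) Fix indices $i_1,\dots,i_N\in\{1,\dots,M\}$. Start with $\mathcal V_0=\{0\}\subset\mathbb R^N$ and the list $z_{1,i}=(0,e_i)\in\mathbb R^N\times\mathbb R^M$, $i\le M$, where $e_i$ is a coordinate vector. At stage $j\le N$, put $y_j=z_{j,i_j}$ and write
$$\Theta y_j=h_jq_j+\tilde q_j,\qquad \tilde q_j\in\mathcal V_{j-1},\quad q_j\perp\mathcal V_{j-1},\quad\|q_j\|=1,\quad h_j\ge0 .$$
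Let $\mathcal V_j=\mathcal V_{j-1}+\mathbb Rq_j$ and $g_{j,i}=q_j^\top\Theta z_{j,i}$ for $i\ne i_j$. Form the next list by replacing $z_{j,i_j}$ with $(q_j,0)$. By induction, $y_1,\dots,y_{j-1},z_{j,1},\dots,z_{j,M}$ are orthonormal and lie in $\mathcal V_{j-1}\times\mathbb R^M$.

2) Let $\Theta$ have independent $\mathcal N(0,1)$ entries, and put $\mathcal Y_j=\mathrm{span}(y_1,\dots,y_j)$. We claim that, given $\Theta y_l$ and $\Theta^\top q_l$ for $l<j$, the compression of $\Theta$ to a map $\mathcal Y_{j-1}^\perp\to\mathcal V_{j-1}^\perp$ is standard Gaussian.

This holds for $j=1$. If it holds for $j$, the column of the compression along $y_j$, which is $h_jq_j$, is independent of the restriction to $\mathcal Y_j^\perp$. By rotation invariance, the row of that restriction along $q_j$ and its compression to $\mathcal V_j^\perp$ are independent and standard Gaussian. The remaining components of $\Theta y_j$ and $\Theta^\top q_j$ are already determined. This proves the claim for $j+1$.

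The $g_{j,i}$ are distinct coordinates of the row just revealed. Hence all the $h_j$ and $g_{j,i}$ are independent, $h_j$ is a chi variable with $N-j+1$ degrees of freedom, and $g_{j,i}\sim\mathcal N(0,1)$. In particular, all $h_j$ are positive for almost every $\Theta$.

3) Now choose each $i_j$ as the first maximizer of $\mathrm{dist}(\Theta z_{j,i},\mathcal V_{j-1})$, and let $\pi(\Theta)=h_1\cdots h_N$ for this choice. Then $|g_{j,i}|\le h_j$ for all $j$ and $i\ne i_j$. A standard normal variable lies in $[-h,h]$ with probability at most $h$. Summing over the $M^N$ fixed index sequences therefore gives
$$\Pr\{\pi(\Theta)\le\varepsilon\}\le M^N\mathcal E\big\{(h_1\cdots h_N)^{M-1}\mathbf 1_{h_1\cdots h_N\le\varepsilon}\big\}\le M^N\varepsilon^M\prod_{j<N}\mathcal Eh_j^{-1}.$$
In the last inequality we used $\Pr\{h_N\le h\}\le h$. The product is finite because its variables have at least two degrees of freedom. The Gaussian density is bounded below on the unit ball, so
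$$\mathrm{vol}\{\|\Theta\|\le1:\pi(\Theta)\le\varepsilon\}\le C\varepsilon^M. \tag{6}$$

4) Let $\|\Theta\|\le r$ and $\pi(\Theta)>0$. Let $c_j$ be the least constant such that the noise-free model $\Theta$ reaches each $x\in\mathcal V_j$ from the origin, in $j$ steps, with an input sequence of norm at most $c_j\|x\|$. Thus $c_0=0$.

The states $\Theta y_j$ and $\tilde q_j$ can be reached in $j$ steps with norms at most $1+c_{j-1}$ and $rc_{j-1}$. So $q_j$ can be reached with norm at most $2r(1+c_{j-1})/h_j$. Since $h_j\le r$, we get $1+c_j\le3r(1+c_{j-1})/h_j$, and
$$1+c_N\le(3r)^N/\pi(\Theta)=3^N/\pi(\Theta/r).$$
From a unit initial state $x$, apply the input sequence that reaches $-A^Nx$. The state is zero after $N$ steps, and all states and inputs have norm at most $Cr^{2N}(1+c_N)$. Thus $\|P(\Theta)\|\le Cr^{4N}\pi(\Theta/r)^{-2}$, and (6) completes the proof. ∎

**Remark 4.** The unstabilizable pairs have codimension $M$, but this alone does not give Proposition 3. Take $A=3\gamma^{-1/2}I+\varepsilon J$, with $J$ the lower shift, and $B=\varepsilon e_1$. The distance to an uncontrollable pair is of order $\varepsilon$. Yet rescaling the $j$th state by $\varepsilon^j$ shows that $\|P(\Theta)\|\ge c\varepsilon^{-2N}$. The proposition shows that such pairs are too rare to change the exponent.

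For the converse, fix $\lambda_1=3/\sqrt\gamma$ and distinct $\lambda_2,\dots,\lambda_N\in(0,1/4)$, and put
$$\Theta^\circ=[\mathrm{diag}(\lambda_1,\dots,\lambda_N),\,0].$$

**Lemma 5.** *Fix a sufficiently small ball $\mathfrak B$ centered at $\Theta^\circ$. For $\varepsilon\in(0,1]$ there is a set $\mathfrak B_\varepsilon\subset\mathfrak B$, of volume at least $c\varepsilon^M$, on which, for all $X\ge0$ and $m\ge1$,*
$$\|\mathcal R_\Theta^m(X)\|\ge c\min\{\varepsilon^{-2},4^m\},\qquad\|P(\Theta)\|\ge c\varepsilon^{-2},\qquad1+\|L(\Theta)\|\ge c\varepsilon^{-1}.$$

*Proof.* 1) On $\mathfrak B$, the matrix $A$ has a simple real eigenvalue $\lambda$ with $\mu=\sqrt\gamma\lambda\ge2$, and a unit left eigenvector $\varphi$ depending continuously on $A$. The subspace $\varphi^\perp$ is $A$-invariant, and $A$ has norm at most $1/2$ on it. Let $\mathfrak B_\varepsilon=\{\Theta\in\mathfrak B:\|B^\top\varphi\|\le\varepsilon\}$. For each $A$, this constrains $M$ orthonormal coordinates of $B$. Fubini's theorem gives the volume bound.

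2) Consider the optimal $m$-step noise-free trajectory from $x_0=\varphi$, whose cost is $V=\varphi^\top\mathcal R_\Theta^m(0)\varphi$. The numbers $z_t=\gamma^{t/2}\varphi^\top x_t$ satisfy $z_{t+1}=\mu z_t+\gamma^{(t+1)/2}\varphi^\top Bu_t$. By the Cauchy–Schwarz inequality,
$$1=\mu^{1-m}z_{m-1}-\sum_{t=0}^{m-2}\mu^{-t-1}\gamma^{(t+1)/2}\varphi^\top Bu_t\le C\sqrt V\,(2^{-m}+\varepsilon).$$
Monotonicity gives the first inequality, and letting $m\to\infty$ gives the second.

3) We may assume that $L=L(\Theta)$ exists. On $\varphi^\perp$, the zero input shows that $x^\top P(\Theta)x\le C\|x\|^2$, so $\|Lx\|\le C\|x\|$ there by (3). Write $G=\lambda I-A+BL$ in an orthonormal basis starting with $\varphi$. Its first column is bounded by $C(1+\|L\|)$ and the others by $C$. Since $\varphi^\top G=\varphi^\top BL$, the entries of its first row satisfy these bounds with an extra factor $\varepsilon$. Hence $|\det G|\le C\varepsilon(1+\|L\|)$. Stability of $\sqrt\gamma(A-BL)$ gives $|\det G|\ge(\lambda-\gamma^{-1/2})^N\ge1$. ∎

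The next lemma describes a single iteration. We say that $X\ge0$ is *bounded by $s$ on* a subspace $\mathcal V$ if $x^\top Xx\le s\|x\|^2$ for $x\in\mathcal V$. We write $A^{-1}\mathcal V$ for the preimage of $\mathcal V$, which has dimension at least $\dim\mathcal V$. The second claim uses the convexity argument of [14].

**Lemma 6.**

1. *Let $X$ be bounded by $s\ge1$ on $\mathcal V$, let $r\ge\max\{1,\|\Theta\|\}$, and put $C_0=\|Q\|+\|R\|+4$. Then $\mathcal R_\Theta(X)$ is bounded by $C_0r^2s$ on $A^{-1}\mathcal V$. If $b=Be_1$ satisfies $\mathrm{dist}(b,\mathcal V)\ge h>0$, then it is bounded by $C_0r^4h^{-2}s$ on $A^{-1}(\mathcal V+\mathbb Rb)$.*
2. *There are a norm $|\cdot|_\star$, a radius $\delta>0$ and $\rho\in(0,1)$ such that, for $\|\Theta-\Theta_\star\|\le\delta$ and all $X\ge0$,*
$$|\mathcal R_\Theta(X)-P(\Theta)|_\star\le\rho\,|X-P(\Theta)|_\star .$$

*Proof.* 1) For the first bound take $u=0$ in (2). For the second, write $Ax=y+\alpha b$ with $y\in\mathcal V$. Then $|\alpha|\le r\|x\|/h$ and, since $h\le r$, $\|y\|\le2r^2\|x\|/h$. Take $u=-\alpha e_1$.

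2) Choose $\theta\in(0,1)$ with $Q\ge\theta P(\Theta)$ near $\Theta_\star$. Write $P=P(\Theta)$, $|Y|_\Theta=\|P^{-1/2}YP^{-1/2}\|$, $d=|X-P|_\Theta$ and $d'=\min\{d,1\}$. Then $(1-d')P\le X\le(1+d)P$. Monotonicity and concavity give
$$(1-d')P+d'Q\le\mathcal R_\Theta(X)\le(1+d)P-dQ .$$
Hence $|\mathcal R_\Theta(X)-P|_\Theta\le(1-\theta)d$. Take $|\cdot|_\star=|\cdot|_{\Theta_\star}$. The ratio of the two norms tends uniformly to one as $\Theta\to\Theta_\star$, which gives the claim. ∎

From now on, $\delta$ is also small enough that $P$ and $L$ are smooth on a neighborhood of $\{\|\Theta-\Theta_\star\|\le\delta\}$.

## IV. Designs using system identification

In Section IV-A we bound the law of the identified model. We use these bounds for the exact design in Section IV-B and for the recursive design in Section IV-C.

### A. Distribution of the identified model

Concentration bounds do not control the probability of the thin sets in Section III. We need the following density estimates, which are proved in the appendices.

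**Proposition 7.**

1. *For large $T$, $\hat\Theta_T$ has a density $f_T$ satisfying*
$$f_T(\Theta_\star+\Delta)\le CT^{n/2}(1+c\|\Delta\|^2)^{-T/5}. \tag{7}$$
2. *There is a ball $\mathfrak B$ centered at $\Theta^\circ$ such that $\Pr\{\hat\Theta_T\in\mathfrak E\}\ge e^{-CT}\mathrm{vol}(\mathfrak E)$ for all $T\ge D$ and all Borel sets $\mathfrak E\subset\mathfrak B$.*

**Lemma 8.** *Fix $p\ge1$ and $k>n$. For large $T$:*

1. *$\|\Delta_T\|_p\le CT^{-1/2}$, and $\mathcal E(1+\|\hat\Theta_T\|)^q\le C^q$ for all $1\le q\le T/5$.*
2. *$f_T(\Theta)\le e^{-cT}(1+\|\Theta\|)^{-k}$ whenever $\|\Theta-\Theta_\star\|>\delta$. Also, $\Pr\{\|\Delta_T\|>\delta\}\le e^{-cT}$.*
3. *$\|\hat\Theta_T-\hat\Theta_{T-1}\|_p=o(T^{-1/2})$.*

*Moreover, every $2$-linear estimate is asymptotically efficient.*

*Proof.* 1) For $l=n+p$ and $T\ge10l$, Bernoulli's inequality gives $(1+c\|\Delta\|^2)^{T/10}\ge(1+cT\|\Delta\|^2/(10l))^l$. Therefore
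$$\int T^{n/2}\big(1+\|\sqrt T\Delta\|^p\big)(1+c\|\Delta\|^2)^{-T/10}\,d\Delta\le C .$$
Claim 1 follows from this, (7), and $(1+\|\Theta_\star+\Delta\|)^q\le C^q(1+c\|\Delta\|^2)^{T/10}$. For Claim 2, bound half of the power in (7) by $(1+c\delta^2)^{-T/10}$.

2) Let $\Psi>0$ be the stationary covariance of $\xi_t$. For a stable autoregression, $U_T/T\to\Psi$ in probability, $\mathcal EU_T/T\to\Psi$, and $\sqrt T\,\mathrm{vec}\,\Delta_T$ converges in law to $\mathcal N(0,\Psi^{-1}\otimes\Sigma)$ [15, Sec. 3.2]. Hence
$$\hat\Theta_T-\hat\Theta_{T-1}=(w_T-\Delta_{T-1}\xi_T)\xi_T^\top U_T^{-1}$$
is $O(1/T)$ in probability. Claim 1, with exponent $2p$, supplies the uniform integrability needed for Claim 3.

3) In the same way, the second moment matrix of $\sqrt T\,\mathrm{vec}\,\Delta_T$ tends to $\Psi^{-1}\otimes\Sigma$. The Fisher information is block diagonal in $(\Theta,\Sigma)$, with first block $\mathcal EU_T\otimes\Sigma^{-1}$. So, under (5) with $p=2$, both $T\mathcal C_T$ and $T$ times the CRLB tend to $\mathbf J(\Psi^{-1}\otimes\Sigma)\mathbf J^\top$, where $\mathbf J$ is the Jacobian of $Z$ at $\Theta_\star$. ∎

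### B. Tails and efficiency of the exact design

**Theorem 9.** *For the exact design, there are $T_0$ and $s_0$ such that, for $T\ge T_0$ and $s\ge s_0$,*
$$e^{-CT}s^{-M/2}\le\Pr\{\|\hat P_T\|>s\}\le e^{-cT}s^{-M/2}, \tag{8}$$
$$e^{-CT}s^{-M}\le\Pr\{\|\hat L_T\|>s\}\le e^{-cT}s^{-M}. \tag{9}$$
*The lower bounds hold for all $T\ge D$. The estimate $\hat P_T$ is asymptotically efficient if $M\ge5$, and $\hat L_T$ is asymptotically efficient if $M\ge3$. For smaller $M$, the respective mean square error is infinite for every $T\ge D$.*

*Proof.* The argument has three steps.

1) The determinant of the $N$-step controllability Gramian of $\hat\Theta_T$ is a rational function of the data. By Proposition 7-2 it is not identically zero, so the design is defined almost surely. The lower bounds follow from Proposition 7-2 and Lemma 5, taking $\varepsilon$ to be a small multiple of $s^{-1/2}$ and of $s^{-1}$, respectively. Integrating them gives the infinite second moments.

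2) Let $s_0$ exceed the maximum of $\|P(\Theta)\|$ over $\|\Theta-\Theta_\star\|\le\delta$. Apply Lemma 8-2 with $k=n+2NM+1$, and Proposition 3 on the shells $2^{l-1}\le1+\|\Theta\|<2^l$. For $s\ge s_0$ this gives
$$\Pr\{\|\hat P_T\|>s\}\le Ce^{-cT}s^{-M/2}\sum_{l\ge1}2^{-l}.$$
This proves (8). By (3), $\underline\lambda(R)\|\hat L_T\|^2\le\|\hat P_T\|$, so (9) follows after enlarging $s_0$ and $T_0$.

3) Let $M\ge5$. On $\{\|\Delta_T\|\le\delta\}$, the remainder in (5) is at most $C\|\Delta_T\|^2$, whose $2$-norm is $O(1/T)$. On the complement,
$$\mathcal E\big\{\|\hat P_T\|^2\mathbf 1_{\|\Delta_T\|>\delta}\big\}\le s_0^2e^{-cT}+e^{-cT}\int_{s_0}^\infty2s^{1-M/2}\,ds\le Ce^{-cT}.$$
The other two terms in (5) also contribute exponentially little there, by Lemma 8 and the Cauchy–Schwarz inequality. Thus $\hat P_T$ is $2$-linear. Using (9), the same argument applies to $\hat L_T$ when $M\ge3$. ∎

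**Remark 10.** The tails also affect the control cost. Suppose that the exact gain $\hat L_T$ is applied at times $T+1$ and $T+2$. Since $x_{T+2}$ contains fresh noise, $\mathcal E\|u_{T+2}\|^2\ge\underline\lambda(\Sigma)\,\mathcal E\|\hat L_T\|^2$. With one or two inputs, the expected cost of these two steps is infinite, however large $T$ is.

### C. Asymptotic properties of the recursive design

A single almost unstabilizable model makes the exact design large. The recursion (4) becomes large only if the models remain degenerate over many samples, and each sample perturbs them with fresh noise. The next theorem makes this precise.

**Theorem 11.** *Consider the recursive design (4).*

1. *For every $p\ge2$ there is $a>0$ such that, if $m_T\le aT$ for all large $T$, then $\hat P_T$ and $\hat L_T$ are $p$-linear. In particular, with $m_T=1$, both are $p$-linear for every $p$ and asymptotically efficient, for all $N$ and $M$.*
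2. *If $M\le3$, there is $a'$ such that $m_T\ge a'T$ for all large $T$ implies $\mathcal E\|\hat P_T-P(\Theta_\star)\|^2\to\infty$.*

*Proof.* Steps 1–4 give a rough moment bound. Steps 5 and 6 derive Claim 1 from it, and Step 7 proves Claim 2.

1) Fix an integer $j\ge1$, put $t_1=2(j+D)$, and let $\varepsilon\in(0,1)$. For a unit vector $y$, the conditional density of $y^\top\xi_t$ given $\mathcal G_{t-1}$ is at most $C$. Hence $\Pr\{y^\top U_{t_1}y\le4\varepsilon\}\le C\varepsilon^{j+D}$.

Take an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^D$ points. If $\underline\lambda(U_{t_1})<\varepsilon$ and $\|U_{t_1}\|\le1/\varepsilon$, some point of the net has $y^\top U_{t_1}y\le4\varepsilon$. A union bound, Markov's inequality for $\|U_{t_1}\|^j$ and monotonicity of $U_t$ give the standard estimate (cf. [16])
$$\Pr\{\underline\lambda(U_t)<\varepsilon\}\le C\varepsilon^j,\qquad t\ge t_1. \tag{10}$$

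2) Let $k=2j+N$, $T\ge k+t_1$, $\mathcal W=\{T-k+1,\dots,T\}$ and $h=\varepsilon^5/(2T)$. Write $\hat\Theta_t=[\hat A_t,\hat B_t]$ and $b_t=\hat B_te_1$. Put $\mathcal V_{T-k}=\{0\}$ and, for $t\in\mathcal W$, define the preimages
$$\mathcal V_t=\begin{cases}(\hat A_t^{m_t})^{-1}(\mathcal V_{t-1}+\mathbb Rb_t),&\mathrm{dist}(b_t,\mathcal V_{t-1})\ge h,\\(\hat A_t^{m_t})^{-1}\mathcal V_{t-1},&\text{otherwise.}\end{cases}$$
The subspace $\mathcal V_{t-1}$ is $\mathcal G_t$-measurable. The dimension never decreases. It increases in the first case, which can therefore occur at most $N$ times. Let
$$r=1+\max_{t\in\mathcal W}\|\hat\Theta_t\|,\qquad\ell=N+\sum_{t\in\mathcal W}m_t .$$
Whatever $\hat P_{T-k}$ is, it is bounded by $1$ on $\mathcal V_{T-k}$. Applying Lemma 6-1 to each iteration in the window gives
$$\mathcal V_T=\mathbb R^N\ \Longrightarrow\ \|\hat P_T\|\le(C_0r^2)^\ell h^{-2N}. \tag{11}$$

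3) We show that
$$\Pr\{\mathcal V_T\ne\mathbb R^N\}\le C\varepsilon^j. \tag{12}$$
Let $\bar e=(0,e_1)\in\mathbb R^D$. Since $\hat\Theta_t=\Theta_\star+\sum_{l=1}^tw_l\xi_l^\top U_t^{-1}$, the vector $b_t$ equals a $\mathcal G_t$-measurable vector plus $\eta_tw_t$, where
$$\eta_t=\xi_t^\top U_t^{-1}\bar e=\frac{\xi_t^\top U_{t-1}^{-1}\bar e}{1+\xi_t^\top U_{t-1}^{-1}\xi_t}$$
is $\mathcal G_t$-measurable. Define the events
$$E_t=\big\{|\xi_t^\top U_{t-1}^{-1}\bar e|<\varepsilon\|U_{t-1}^{-1}\bar e\|\big\},\qquad E_t'=\big\{\mathcal V_{t-1}\ne\mathbb R^N,\ \mathrm{dist}(b_t,\mathcal V_{t-1})<\varepsilon|\eta_t|\big\}.$$
We have $E_t\in\mathcal G_t$ and $\Pr\{E_t\mid\mathcal G_{t-1}\}\le C\varepsilon$. Also, $E_t'\in\mathcal G_{t+1}$, and projecting $b_t$ onto a unit normal to $\mathcal V_{t-1}$ gives $\Pr\{E_t'\mid\mathcal G_t\}\le C\varepsilon$. By successive conditioning, the probability that at least $j$ events from one of these families occur in $\mathcal W$ is at most $2\binom kj(C\varepsilon)^j$.

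By (10) and Markov's inequality, outside a further event of probability at most $C\varepsilon^j$,
$$\underline\lambda(U_{T-k})\ge\varepsilon,\qquad\|U_T\|\le T/\varepsilon,\qquad\max_{t\in\mathcal W}\|\xi_t\|^2\le1/\varepsilon .$$
Outside all these exceptional events, there are at least $N$ times $t\in\mathcal W$ at which neither $E_t$ nor $E_t'$ occurs. At each of them,
$$|\eta_t|\ge\frac{\varepsilon^2/T}{1+\varepsilon^{-2}}\ge\frac{\varepsilon^4}{2T}.$$
So either $\mathcal V_{t-1}=\mathbb R^N$, or $\mathrm{dist}(b_t,\mathcal V_{t-1})\ge h$ and the dimension increases. This proves (12).

4) Fix $q\ge1$ and take $j>20Nq$. The variable $Y=\|\hat P_T\|(C_0r^2)^{-\ell}(2T)^{-2N}$ does not depend on $\varepsilon$. By (11) and (12), $\Pr\{Y>\varepsilon^{-10N}\}\le C\varepsilon^j$ for all $\varepsilon\in(0,1)$. Hence $\|Y\|_{2q}\le C$.

If $a\le1/(40qk)$ and $T$ is large, then $\ell\le N+kaT$ and $4q\ell\le(T-k)/5$. Lemma 8-1 then gives $\|(C_0r^2)^\ell\|_{2q}\le C^\ell$. By the Cauchy–Schwarz inequality,
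$$\|\hat P_T\|_q\le CT^{2N}e^{CaT} \tag{13}$$
for large $T$, with $C$ independent of $a$.

5) Let $t_0=\lceil T/2\rceil$, and let $G$ be the event that $\|\Delta_t\|\le\delta$ for all $t_0\le t\le T$. By Lemma 8-2, $\Pr\{G^c\}\le e^{-cT}$. On $G$, put $d_t=|\hat P_t-P(\hat\Theta_t)|_\star$. Lemma 6-2 gives
$$d_t\le\rho\,d_{t-1}+C\|\hat\Theta_t-\hat\Theta_{t-1}\|,\qquad t_0<t\le T .$$
Therefore
$$\|d_T\mathbf 1_G\|_p\le C\rho^{T/2}\big(1+\|\hat P_{t_0}\|_p\big)+C\max_{t_0<t\le T}\|\hat\Theta_t-\hat\Theta_{t-1}\|_p .$$
For small $a$, this is $o(T^{-1/2})$ by (13) and Lemma 8-3. On $G$, the remainder in (5) is at most $Cd_T+C\|\Delta_T\|^2$, so it contributes $o(T^{-1/2})$.

On $G^c$, use the Cauchy–Schwarz inequality and (13) with $q=2p$. The contribution is at most $CT^{2N}e^{CaT}e^{-cT/(2p)}$, which decays exponentially for small $a$. Hence $\hat P_T$ is $p$-linear.

6) The map $\mathcal L$ is smooth near $(\Theta_\star,P(\Theta_\star))$. By (3), $\|\mathcal L(\Theta,X)\|\le C(1+\|\Theta\|^2+\|X\|)$. Its first-order Taylor remainder is therefore at most
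$$C\big(\|\Theta-\Theta_\star\|^2+\|X-P(\Theta_\star)\|^2\big)$$
for all $\Theta$ and all $X\ge0$. Step 5, with $2p$ in place of $p$, now shows that $\hat L_T$ is $p$-linear. Efficiency follows from Lemma 8.

7) Lemma 5 with $\varepsilon=2^{-m_T}$ and Proposition 7-2 give
$$\mathcal E\|\hat P_T\|^2\ge e^{-CT}2^{(4-M)m_T},$$
which proves Claim 2. ∎

## V. Design using Q-learning

### A. The method

We recall the algorithm of [1, Sec. V-A]. Let $\tau=D(D+1)/2+1$ and fix $\hat P_{\tau-1}>0$. At each $T\ge\tau$, fit a function $\xi^\top\Lambda_T\xi+\eta$, with $\Lambda_T$ symmetric, by least squares. The target at $\xi_t$, $t\le T$, is
$$\|x_t\|_Q^2+\|u_t\|_R^2+\gamma x_{t+1}^\top\hat P_{T-1}x_{t+1}.$$
Partition $\Lambda_T$ into state and input blocks $\Lambda_{ij}$, and put
$$\hat L_T=\Lambda_{22}^{-1}\Lambda_{21},\qquad\hat P_T=\Lambda_{11}-\Lambda_{12}\hat L_T. \tag{14}$$

### B. Tails of the estimate

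The matrix inverted in (4) is always at least $R$. The fitted block $\Lambda_{22}$ has no such lower bound, and one observation can make it singular.

**Theorem 12.** *For all $N$, $M$ and $T\ge\tau$, the estimates (14) are defined almost surely, and*
$$\liminf_{s\to\infty}s\Pr\{\|\hat P_T\|>s\}>0,\qquad\liminf_{s\to\infty}s\Pr\{\|\hat L_T\|>s\}>0 .$$
*In particular, $\mathcal E\|\hat P_T\|=\mathcal E\|\hat L_T\|=\infty$.*

*Proof.* The argument has four steps.

1) The fitted functions form a space of dimension $\tau$, and each nonzero member vanishes only on a null set. So the regressors have full rank for almost every $(\xi_1,\dots,\xi_\tau)$. The stage cost is fitted exactly, whence
$$\Lambda_T=\mathrm{diag}(Q,R)+\gamma\sum_{t=1}^T\big(x_{t+1}^\top\hat P_{T-1}x_{t+1}\big)H_{T,t}. \tag{15}$$
Here $H_{T,t}$ is the quadratic part of the fit to the indicator of sample $t$. It is a rational function of $\xi_1,\dots,\xi_T$.

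Let $S>0$. Place $\xi_1,\dots,\xi_{T-1}$ on the ellipsoid $\|\xi\|_S=1$ so that the matrices $\xi_t\xi_t^\top$ span the symmetric matrices, and place $\xi_T$ off it. The regressors then have full rank. A multiple of $\|\xi\|_S^2-1$ interpolates the indicator of sample $T$, so
$$H_{T,T}=S/(\|\xi_T\|_S^2-1). \tag{16}$$
By rationality, $H_{T,T}$ and its $(2,2)$ block are almost surely invertible.

If $\hat P_{T-1}$ is invertible, then $y=\gamma x_{T+1}^\top\hat P_{T-1}x_{T+1}$ has no atoms given $\mathcal G_T$. Both $\det\Lambda_T$ and $\det\Lambda_{22}$ are nonzero polynomials in $y$. By induction, every $\hat P_T$ is almost surely defined and invertible.

2) Choose $S_{22}=R+e_1e_1^\top$. At the first $z>0$ for which $R-zS_{22}$ is singular, its kernel is spanned by $R^{-1}e_1$. Choose $S_{12}$ with $S_{12}R^{-1}e_1\ne0$, and $S_{11}$ large enough that $S>0$.

By continuity, there is $\delta_0>0$ with the following property. If $S'$ and $W$ are symmetric, $\|S'-S\|\le\delta_0$ and $\|W\|\le\delta_0$, then $R+W_{22}>0$ and $S_{22}'>0$. Moreover, at the first $z_\ast>0$ for which $R+W_{22}-z_\ast S_{22}'$ is singular, a unit kernel vector $\nu$ satisfies
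$$(W_{12}-z_\ast S_{12}')\nu\ne0. \tag{17}$$

3) In (16), take $x_T=0$. Then $u_T=0$ gives $H_{T,T}=-S$, while $\|u_T\|_{S_{22}}^2=2$ gives $H_{T,T}=S$. Hence there are nonempty bounded open sets $\mathcal O$, of values of $(\xi_1,\dots,\xi_{T-1},x_T)$, and $\mathcal O_\pm$, of values of $u_T$, such that $\|H_{T,T}\mp S\|\le\delta_0$ on $\mathcal O\times\mathcal O_\pm$. After shrinking these sets, all $H_{t,l}$ with $\tau\le t\le T$ are bounded on both products.

Now divide all inputs by $\varepsilon$ and keep the states unchanged. This replaces each $H_{t,l}$ by $I_\varepsilon H_{t,l}I_\varepsilon$, where $I_\varepsilon=\mathrm{diag}(I,\varepsilon I)$. By (15) and induction on $t<T$, as $\varepsilon\to0$ the $(2,2)$ block of $\Lambda_t$ tends to $R$ and $\hat P_t$ stays bounded, uniformly on $\mathcal O$. For the rescaled data we thus have
$$\Lambda_T=\mathrm{diag}(Q,R)+I_\varepsilon(W'+yH_{T,T})I_\varepsilon,$$
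where $H_{T,T}$ refers to the original data, and $W'$ is bounded and does not involve $x_{T+1}$. Fix $\varepsilon$ so small that $W=\varepsilon^2W'$ has norm at most $\delta_0$.

The data have an everywhere positive density. Also, $\hat P_{T-1}$ is almost surely nonzero and does not depend on $u_T$. Hence, for some sign $\sigma$, the following $\mathcal G_T$-measurable event has positive probability: the data lie in the rescaled copy of $\mathcal O\times\mathcal O_\sigma$, and $-\sigma\hat P_{T-1}$ has a positive eigenvalue. On this event, with $S'=\sigma H_{T,T}$ and $z=-\sigma\varepsilon^2y$,
$$\Lambda_{22}=R+W_{22}-zS_{22}',\qquad\Lambda_{12}=\varepsilon^{-1}(W_{12}-zS_{12}').$$

4) Condition on $\mathcal G_T$ within this event. For $z<z_\ast$ we have $\Lambda_{22}>0$, and the Cauchy–Schwarz inequality gives
$$\|\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21}\|\ge\frac{\|\Lambda_{12}\nu\|^2}{(z_\ast-z)\,\nu^\top S_{22}'\nu}.$$
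As $z\uparrow z_\ast$, $\Lambda_T$ stays bounded. By (14) and (17), both $\|\hat P_T\|$ and $\|\hat L_T\|$ then exceed a positive multiple of $1/(z_\ast-z)$.

The variable $z$ is a quadratic form, with a positive eigenvalue, in the nondegenerate Gaussian vector $x_{T+1}$. It takes the value $z_\ast>0$ at a point where its gradient is nonzero. So the conditional probability of $z_\ast-\alpha<z<z_\ast$ is at least a positive multiple of $\alpha$, for small $\alpha$. Both lower limits are thus positive conditionally on $\mathcal G_T$, on an event of positive probability. Fatou's lemma completes the proof. ∎

## VI. Test system

The first experiment of [1] uses
$$A_\star=\begin{bmatrix}-0.6&-0.4\\1&0\end{bmatrix},\qquad B_\star=\begin{bmatrix}0\\1\end{bmatrix},$$
with $\Sigma=0.01I$ and a white Gaussian input. The spectral radius of $A_\star$ is $\sqrt{0.4}$, so this is (1) with $K=0$ and $M=1$. The process $\xi_t$ is asymptotically stationary and $U_T/T\to\Psi>0$ almost surely, so the hypotheses of [1, Th. 8] hold. Theorems 9, 11 and 12 give the following comparison.

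| Design | Mean of $\lVert\hat L_T\rVert$ | Mean square error of $\hat P_T$ |
|---|---|---|
| Identification, exact DARE | infinite for all $T$ | infinite for all $T$ |
| Identification, one iteration per sample | finite for large $T$ | CRLB $+\,o(1/T)$ |
| Q-learning | infinite for all $T$ | infinite for all $T$ |

The infinite entries are compatible with regular Monte Carlo curves. By (8), the tail of the exact design has exponentially small weight in $T$. A fixed number of runs is therefore increasingly unlikely to sample it.

## VII. Conclusion

We have determined when the error covariance of three SF-LQG designs is finite. The exact DARE solution of the identified model has a finite covariance for large $T$, and reaches the CRLB, precisely when there are at least five inputs. Its gain requires three. Least-squares Q-learning never has a finite mean. One Riccati iteration per sample gives asymptotic efficiency in all dimensions. The preference for identification reached in [1] is thus justified, in mean square, for the recursive implementation.

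Our results assume a fixed stabilizing feedback with Gaussian excitation. They do not cover data generated by the evolving gain $\hat L_t$, and they do not identify the fastest admissible growth of $m_T$ when $M\ge4$.

## Appendix A. Upper bound on the density

*Proof of Proposition 7-1.* Fix $\Theta=\Theta_\star+\Delta$, and put
$$F=\sum_{t=1}^T(x_{t+1}-\Theta\xi_t)\xi_t^\top=(\hat\Theta_T-\Theta)U_T,\qquad S=\mathrm{Tr}\,U_T,\qquad H=\langle\Sigma^{-1}\Delta,F\rangle .$$
We bound the density of $F$ under an exponentially tilted law.

1) We have $H=\sum_t(w_t-\Delta\xi_t)^\top\Sigma^{-1}\Delta\xi_t$. Thus $e^H$ is the likelihood ratio of $\Theta$ to $\Theta_\star$ for the transitions $t=1,\dots,T$, multiplied by $\exp(-\frac12\sum_t\|\Delta\xi_t\|_{\Sigma^{-1}}^2)$.

Under $\Theta$, too, $\xi_t$ is conditionally Gaussian with covariance at least $\Gamma$. A Gaussian vector $y$ with covariance $V$ and any mean satisfies $\mathcal Ee^{-\|y\|^2/2}\le\det(I+V)^{-1/2}$. Successive conditioning gives $\mathcal Ee^H\le(1+c\|\Delta\|^2)^{-T/2}$.

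Choose $\beta>0$ with $\sup_t\mathcal Ee^{2\beta\|\xi_t\|^2}<\infty$. Jensen's inequality gives $\mathcal Ee^{2\beta S/T}\le C$. Hence $\omega=\exp(H/2+\beta S/T)$ satisfies
$$\mathcal E\omega\le C(1+c\|\Delta\|^2)^{-T/4}. \tag{18}$$

2) Tilt the law of $(\xi_1,\dots,\xi_{T+1})$ by $\omega/\mathcal E\omega$. The tilted density is the exponential of a quadratic polynomial, so it is Gaussian. Its precision matrix is block tridiagonal, with norm at most $\kappa=C(1+\|\Delta\|^2)$. Its covariance $V$ therefore satisfies $V\ge\kappa^{-1}I$.

For $Z\in\mathbb R^{N\times D}$, the quadratic form $\langle Z,F\rangle$ has a block tridiagonal Hessian $\mathbf H$. Its $(t+1,t)$ blocks equal $Z$ padded with zero rows. Let $m=\lfloor T/3\rfloor$. The submatrix with block rows $2,5,\dots,3m-1$ and block columns $1,4,\dots,3m-2$ is block diagonal. So $\mathbf H$ has at least $m$ singular values of size at least $\|Z\|$. Consequently, at least $m$ eigenvalues $\mu_l$ of $V^{1/2}\mathbf HV^{1/2}$ satisfy $|\mu_l|\ge\|Z\|/\kappa$.

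Diagonalizing the form shows that the characteristic function of $F$ at $Z$, under the tilted law, has modulus at most
$$\prod_l(1+\mu_l^2)^{-1/4}\le(1+\|Z\|^2/\kappa^2)^{-m/4}\le\big(1+m\|Z\|^2/(4n\kappa^2)\big)^{-n},$$
provided that $m\ge4n$. By Fourier inversion, the tilted density of $F$ is at most $C\kappa^nT^{-n/2}$.

3) Let $\varepsilon\le\beta/(T(1+\|\Sigma^{-1}\Delta\|_{\mathrm F}))$. On the event $\|\hat\Theta_T-\Theta\|_{\mathrm F}\le\varepsilon$, we have $\|F\|_{\mathrm F}\le\varepsilon S$ and $|H|\le\beta S/T$, so $\omega\ge e^{\beta S/(2T)}$. Splitting this event according to $(l-1)T\le S<lT$ and using (18),
$$\begin{aligned}\Pr\{\|\hat\Theta_T-\Theta\|_{\mathrm F}\le\varepsilon\}&\le\mathcal E\omega\sum_{l\ge1}e^{-\beta(l-1)/2}\,C\kappa^nT^{-n/2}(\varepsilon lT)^n\\&\le C\varepsilon^nT^{n/2}(1+c\|\Delta\|^2)^{n-T/4}.\end{aligned}$$
The admissible range of $\varepsilon$ is locally uniform in $\Theta$, so the law of $\hat\Theta_T$ is absolutely continuous. Letting $\varepsilon\to0$ gives (7) for $T\ge20n$. ∎

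## Appendix B. Lower bound on the density

*Proof of Proposition 7-2.* We let the last $D$ transitions dominate the regression.

1) Let $y=(y_1,\dots,y_{D+1})$, with $y_l\in\mathbb R^D$, and let $y_l'$ be the state part of $y_l$. For $o=(O_1,O_2,o_3)\in\mathbb R^{N\times D}\times\mathbb R^{D\times D}\times\mathbb R^D$, put
$$\Phi(y,o)=\Big(O_1+y_1'o_3^\top+\sum_{l=1}^Dy_{l+1}'y_l^\top\Big)\Big(O_2+\sum_{l=1}^Dy_ly_l^\top\Big)^{-1}.$$
Let $y_l^\circ$ have state part $(\lambda_1^{l-1},\dots,\lambda_N^{l-1})$. The first $D$ state parts form a Vandermonde matrix of rank $N$. We can therefore choose the input parts so that $[y_1^\circ,\dots,y_D^\circ]$ is invertible.

Let $y(\Theta)$ be the noise-free trajectory of $\Theta$ with the same first state and the same inputs as $y^\circ$. Then $y(\Theta^\circ)=y^\circ$, and $\Phi(y(\Theta),0)=\Theta$ near $\Theta^\circ$. Thus $\mathfrak D_y\Phi(y^\circ,0)$ is onto.

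Complete $(\Phi,o)$, using suitable coordinates of $y$, to a local diffeomorphism onto a product of balls. A change of variables gives a ball $\mathfrak B$ centered at $\Theta^\circ$ and $\delta_1>0$ such that, for $\|o\|\le\delta_1$ and Borel $\mathfrak E\subset\mathfrak B$,
$$\mathrm{vol}\{y:\|y-y^\circ\|\le1,\ \Phi(y,o)\in\mathfrak E\}\ge c\,\mathrm{vol}(\mathfrak E). \tag{19}$$

2) Let $t_0=T-D$, and write $\xi_{t_0+l}=r\sqrt T\,y_l$ for a constant $r\ge1$. Then $\hat\Theta_T=\Phi(y,o)$, where
$$O_1=\frac1{r^2T}\sum_{t=1}^{t_0-1}x_{t+1}\xi_t^\top,\qquad O_2=\frac{U_{t_0}}{r^2T},\qquad o_3=\frac{\xi_{t_0}}{r\sqrt T},$$
and $o=0$ if $t_0=0$. By Markov's inequality, there is $C_1$ such that $\mathrm{Tr}\,U_{t_0}\le C_1T$ with probability at least $1/2$. Fix $r$, independently of $T$, so that $\|o\|\le\delta_1$ on this event.

On the same event, if $\|y-y^\circ\|\le1$, the $D+1$ innovations that produce $y$ have norm at most $C\sqrt T$. So the conditional density of $y$ given $\mathcal G_{t_0}$ is at least $e^{-CT}$ on that ball. Together with (19), this proves the claim. ∎
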